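# Fair Set Cover with Bounded Frequency: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Set Cover, introduced by Dehghankar, Raychaudhury, Sintos and Asudeh, asks under count-parity for a smallest cover of $n$ elements that takes equally many sets from each of $k$ groups. They give an $O(\log n)$-approximation when every group has $\Omega(t\log n)$ sets, where $t$ is the optimal number of sets per group. We determine how far both bounds can be improved when every element lies in at most $f$ sets, for any fixed $f\ge2$ and with $k$ part of the input.

If every group has at least $ft-1$ sets, LP rounding finds a fair cover with at most $ft-1$ sets per group. Our main result is a reduction from 3SAT instances of size $N$, running in time $(N\log 2t)^{O(\log 2t)}$, that rules out $ft-2$. For constant $t$ this threshold follows from known results on promise satisfiability, whose reductions have size exponential in $t$. The new reduction shows that, for every fixed $\gamma\in(0,1)$, no polynomial-time algorithm has ratio $f-2^{-(\log n)^{1-\gamma}}$ unless NP has quasi-polynomial-time algorithms. For $f=2$ this holds even for fair vertex cover in bipartite graphs.

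## 1 Introduction

Dehghankar et al. [8] showed that demographic parity costs little in the approximation of set cover. Suppose that an optimal fair cover takes $t$ sets from each of $k$ groups, and that each group contains $\Omega(t\log n)$ sets. Then they compute an $O(\log n)$-approximate fair cover in polynomial time. With weights, their ratio and their supply assumption both grow by the factor $\Delta$ between the largest and smallest weight.

The logarithmic ratio is unavoidable on general instances, already for one group [11]. The classical way past it is to bound the *frequency* $f$, the largest number of sets that contain one element. For fixed $f$, ordinary set cover has ratio $f-\Omega(\log\log n/\log n)$ [14], and for $f=2$ it has ratio $2-\Omega(1/\sqrt{\log n})$ [15]. We ask how much of this survives under fairness.

**Example 1.** Two organizations form a joint committee. Each shared project has one contact person on each side, and at least one of the two must serve. A smallest committee is a bipartite vertex cover and can be found in polynomial time. Now require equally many seats for each of $k$ groups. If $t\ge2$ seats per group suffice and the groups are large enough, we can find a committee with at most $2t-1$ seats per group. We show that saving one more seat per group is intractable under standard assumptions, even when $t$ is almost polynomial in the input size. □

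Our contributions are as follows. Throughout, $f\ge2$ is fixed, fairness means count-parity, and $k$ is part of the input.

- (§4.1) If every group has at least $ft-1$ sets, a known rounding idea gives ratio $f-1/t$.

- (§4.3) Our main contribution is a reduction that matches this bound for every $t$ and runs in time $(N\log 2t)^{O(\log 2t)}$. The earlier reductions that give this gap (§4.2) have size exponential in $t$.

- (§4.4) Consequently, ratio $f-2^{-(\log n)^{1-\gamma}}$ is impossible unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}\,N})$, even under the supply assumption of [8]. So the inverse-polylogarithmic gains of [14, 15] do not extend to fair covers. Also, with a supply of only $ft-2$ sets per group, finding any fair cover is NP-hard, except when $(f,t)=(2,1)$.

- (§5) With weights and at least $ft$ sets per group, ratio $1+(f-1)\Delta$ is achievable. For fixed $\Delta$, every smaller constant ratio is NP-hard.

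## 2 Application Demonstration

The case $f=2$ of our reduction (Theorem 2) has two consequences outside set cover.

**Sparse vertex cover.** Blum et al. [5] ask for a vertex cover that minimizes its largest intersection with a given family of vertex sets. Our instances are bipartite graphs in which these vertex sets partition the vertices. So the lower bound $2-2^{-(\log n)^{1-\gamma}}$ holds for this special case of their problem, under the same complexity assumption.

**Promise satisfiability with very wide clauses.** Austrin, Guruswami and Håstad [2] consider CNF formulas of width $2t-1$. For constant $t\ge2$, they prove it NP-hard to distinguish unsatisfiable formulas from those with an assignment that makes at least $t-1$ literals true in every clause.

Take our instance without padding, and create one variable per set. For each group, write the clause consisting of the negations of its $2t-1$ variables. For each element, write the clause in which its two variables are repeated $t$ and $t-1$ times. This extends their hardness, under quasi-polynomial reductions, to width $2^{(\log n)^{1-\gamma}}$ in formulas of size $n$. Repeated literals are necessary at this width, since otherwise a random assignment would satisfy every clause.

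## 3 Preliminaries

**Problem definition.** We are given a universe $U$ of $n\ge1$ elements and an indexed family $\mathcal S$ of subsets, partitioned into groups $\mathcal S_1,\dots,\mathcal S_k$. Sets may coincide or be empty, just as candidates may have identical or no relevant skills. A cover $X\subseteq\mathcal S$ is *fair* if $|X\cap\mathcal S_g|$ is the same for all groups $g$.

**Definition 1 ([8]).** The Fair Set Cover problem (FSC) asks for a fair cover $X^*$ of minimum size. The Fair Weighted Set Cover problem (FWSC) asks for one of minimum total weight, given positive weights.

We write $t^*=|X^*|/k$. An instance is *$f$-partite* if each set has a type in $[f]$ and each element lies in exactly one set of each type. Types are unrelated to groups. Logarithms are binary, and constants in $O(\cdot)$ may depend on $f$.

**Label Cover.** An instance is a bipartite graph $(Y,Z,E)$ with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. An edge $e=(y,z)$ is satisfied if $\pi_e$ maps the label of $y$ to the label of $z$. The *value* is the largest fraction of edges satisfied by one assignment of labels. Our proofs use only the following hardness result.

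**Fact 1 ([1, 19]).** For every constant $\rho>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to Label Cover over $\Sigma$. It maps satisfiable formulas to instances of value $1$ and unsatisfiable formulas to instances of value at most $\rho$.

A *labeling* is a member of $\Lambda=\Sigma^Y$, and an *event* is a subset of $\Lambda$. A labeling $\sigma$ is *consistent on* $V\subseteq Y$ if $\pi_e(\sigma(y))=\pi_{e'}(\sigma(y'))$ for all edges $e=(y,z)$ and $e'=(y',z)$ with $y,y'\in V$. If the value is $1$, some labeling is consistent on all of $Y$. For small value we use a standard list argument (compare [12]).

**Lemma 1.** Suppose the value is less than $1/(r\ell)^2$, and each $y\in Y$ has a list $L_y\subseteq\Sigma$ of size at most $\ell$. Then there are $y_1,\dots,y_r\in Y$ such that every labeling consistent on $\{y_1,\dots,y_r\}$ has $\sigma(y_j)\in L_{y_j}$ for at most one index $j$.

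*Proof.* We may assume that the lists are nonempty. Choose $z$ as the endpoint of a random edge, and choose independent random edges $e_j=(y_j,z)$ at $z$ for $j\in[r]$. Let $p$ be the probability that $\pi_{e_1}(L_{y_1})$ meets $\pi_{e_2}(L_{y_2})$.

Label each $y$ randomly from $L_y$. Label each $z$ by choosing a random incident edge and projecting a random member of that neighbor's list. This satisfies at least a $p/\ell^2$ fraction of the edges in expectation, so $p<1/r^2$. By a union bound, some choice makes the $r$ projected lists pairwise disjoint. This choice proves the lemma. □

## 4 Fair Set Cover with Bounded Frequency

### 4.1 Rounding Algorithm

We round a fractional solution that avoids the rounding threshold, an idea from the promise satisfiability algorithms of [2, 6]. For an integer $t\ge1$, let $P_t$ be the polytope
$$\sum_{S\ni e}x_S\ge1\quad(e\in U),\qquad \sum_{S\in\mathcal S_g}x_S\le t\quad(g\in[k]),\qquad 0\le x\le1 .$$
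By linear programming, find the least $t$ such that, for every set $S$, some point $x^S\in P_t$ has $S$-coordinate different from $1/f$. Compute $x\in P_t$ with no coordinate equal to $1/f$. Select the sets with $x_S>1/f$, and add arbitrary sets until each group has $ft-1$ selected sets.

**Analysis.** The indicator vector of $X^*$ shows that $t\le t^*$.

To compute $x$, start anywhere in $P_t$ and process the coordinates in order. If the current coordinate $S$ equals $1/f$, replace $x$ by $(1-\lambda)x+\lambda x^S$. Each earlier coordinate forbids at most one value of $\lambda$, so some $\lambda\in\{1/|\mathcal S|,2/|\mathcal S|,\dots,1\}$ works. Bit lengths stay polynomial.

Every element lies in a set with $x_S\ge1/f$, and hence with $x_S>1/f$. Fewer than $ft$ coordinates in a group can exceed $1/f$. This gives the next theorem.

**Theorem 1.** On FSC instances of frequency at most $f$ in which every group has at least $ft^*-1$ sets, a fair cover with at most $ft^*-1$ sets per group can be found in polynomial time.

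### 4.2 Naive Reduction

We first explain what follows from earlier work. This subsection is not used in later proofs.

Consider variables over $[f]$ and clauses that are disjunctions of $ft-1$ literals of the form $x\ne a$. For constants $(f,t)\ne(2,1)$, it is NP-hard to distinguish unsatisfiable instances from those with an assignment that falsifies at most $t$ literals per clause. This is due to [2] for $f=2$ and to [6] in general.

Create a group for each clause and a set for each occurrence of a literal. For each variable $x$, create an element for every way of choosing one occurrence of each of $x\ne1,\dots,x\ne f$. The false occurrences under any assignment form a cover. Conversely, every cover contains all false occurrences under some assignment. This gives the gap between $t$ and $ft-1$ sets per group.

The reductions in [2, 6] use long codes and have size at least exponential in $t$. They therefore reach only values of $t$ that are at most logarithmic in the size of the output.

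### 4.3 Faster Reduction

Our sets represent events, and a satisfying labeling selects the events that contain it. Each group has $ft-1$ sets but represents only $O(\log 2t)$ distinct events, repeated with multiplicities that are powers of two. Groups thus have short descriptions, and we can list all of them. The work lies in proving that these groups suffice.

**Construction.** Set
$$q=20f^2,\qquad \eta=\frac1{5q},\qquad h=\frac1{10fq^2},\qquad r=\frac2h,\qquad \ell=\frac{8f}h .$$
Apply Fact 1 with $\rho=1/(2r^2\ell^2)$ to a formula of size $N\ge2$. The alphabet $\Sigma$ depends only on $f$.

A *circuit* is a sequence of gates, each computing an event. A gate is either an input $\{\sigma:\sigma(y)=a\}$, which *reads* $y$, or a binary union, binary intersection or complement of earlier gates. The empty event is always available as a free gate. A labeling is *valid* for a circuit if it is consistent on the set of vertices that the circuit reads. A multiset of events computed by the circuit has *depth at most $u$* if every valid labeling lies in at most $u$ of them.

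Let $K=\lceil c_f\log 2t\rceil$, where the constant $c_f$ is fixed below. An event is *simple* if a circuit with at most $K$ gates computes it.

- **Groups.** Take any circuit with at most $K$ gates, and any list of at most $K$ entries. An entry consists of a gate, a type in $[f]$, and a multiplicity that is a power of two. Create a group for this circuit and list if the multiplicities sum to $ft-1$ and the resulting multiset has depth at most $t$.

- **Sets.** An entry of multiplicity $w$ contributes $w$ new sets to its group. They carry the entry's event and type.

- **Elements.** Take any $f$ sets, one of each type, whose events have union $\Lambda$. Create an element that lies in exactly these $f$ sets.

There are $(NK)^{O(K)}$ circuits and lists. Each condition can be checked by enumerating the labels of at most $fK$ vertices. So the construction takes time $(N\log 2t)^{O(\log 2t)}$.

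Every simple event occurs with every type. Indeed, list it once, and list the empty event with total multiplicity $ft-2$.

**Analysis.**

**Lemma 2.** If the formula is satisfiable, some cover has at most $t$ sets in every group.

*Proof.* Take a labeling consistent on $Y$, and select the sets whose events contain it. This covers every element. The labeling is valid for every circuit, so at most $t$ sets are selected in each group. □

From now on the formula is unsatisfiable, and $X$ is an arbitrary cover. We show that $X$ contains a whole group.

Call a simple event *big* if, for some type, $X$ contains every set with that event and that type. Otherwise call it *small*. A small event has an unselected set of every type. Since $X$ is a cover, we have:

> **(C)** If at most $f$ simple events have union $\Lambda$, then one of them is big.

It suffices to find a multiset of $ft-1$ big events of depth at most $t$, described by a circuit and a list of the permitted sizes. Giving each entry a type that witnesses its bigness then yields a group contained in $X$.

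We build this circuit gradually. Depth refers to the current circuit, and we call events *disjoint* if no valid labeling lies in two of them. Adding gates preserves depth bounds and disjointness. The circuit will have $O(\log 2t)$ gates. Every event that we examine can be computed from it with $O(1)$ further gates, and the final list will have $O(\log 2t)$ entries. These constants depend only on $f$, and not on $K$. We fix $c_f$ large enough that all these events are simple and the final description is permitted.

**Packings of constant depth.** We begin with a pivot argument in the spirit of [2, 6]. A *pivot pair* is a pair of events $S\subseteq B$ with $S$ small and $B$ big. Its *gap* is $B\setminus S$.

**Lemma 3.** Let $(S,B)$ be a pivot pair and let $j$ be a constant. With $O(j)$ further gates we can compute $j$ pivot pairs that lie between $S$ and $B$ and have disjoint gaps.

*Proof.* Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. For each $y\in Y$, the events
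$$S\cup\big(B\cap\{\sigma:\sigma(y)\le a\}\big),\qquad a=0,\dots,|\Sigma|,$$
form a chain from $S$ to $B$. Some step, from $a_y-1$ to $a_y$, goes from small to big. This is a pivot pair whose gap lies in $\{\sigma:\sigma(y)=a_y\}$.

Apply Lemma 1 to the lists $\{a_y\}$, and let the circuit read $y_1,\dots,y_r$. The pairs for $y_1$ and $y_2$ have disjoint gaps, both inside $B\setminus S$. Repeating this splitting gives $j$ pairs. □

**Lemma 4.** For every constant $u\ge1$, a circuit of constant size computes $fu-1$ big events of depth at most $u$.

*Proof.* If the construction below ever meets $f$ disjoint big events, take $u$ copies of each and discard one copy. So assume that it does not. In particular, $\emptyset$ is small.

*Claim.* Let $v\ge0$ be a constant, and let $P_j$ $(j\in J)$ be disjoint events with $|J|=f^{f-1}v$. Then we can find $f-1$ disjoint big events, all of which are disjoint from the same $v$ events $P_j$.

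For $a=0,\dots,f-1$, we construct $a$ disjoint big events $B_1,\dots,B_a$ that are disjoint from all $P_j$ with $j\in J_a$, where $|J_a|=f^{f-1-a}v$. Start with $J_0=J$.

Suppose $a\le f-2$. By Lemma 3, split each pair $(\emptyset,B_i)$ into pairs $(S_{i,l},B_{i,l})$, $l\in[f]$, with disjoint gaps. Divide $J_a$ into equal parts $J^1,\dots,J^f$, and put
$$T_l=\bigcup_{j\in J^l}P_j\ \cup\ \bigcup_{i\le a}(B_{i,l}\setminus S_{i,l}).$$
The events $T_1,\dots,T_f$ are disjoint, so some $T_l$ is small. Let $R$ be the complement of $T_l\cup S_{1,l}\cup\dots\cup S_{a,l}$. Since $a+2\le f$, property (C) shows that $R$ is big. The events $B_{1,l},\dots,B_{a,l},R$, with $J_{a+1}=J^l$, complete the step and prove the claim.

Apply the claim with $v=0$ to obtain disjoint big events $B_1,\dots,B_{f-1}$. Split each $(\emptyset,B_i)$ into pairs $(S_{i,j},B_{i,j})$, $j\in J$, with disjoint gaps, where $|J|=f^{f-1}(u-1)$. Put
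$$P_j=\bigcup_{i<f}(B_{i,j}\setminus S_{i,j}),\qquad R_j=\Lambda\setminus\bigcup_{i<f}S_{i,j}.$$
The events $P_j$ are disjoint, and each $R_j$ is big by (C). Call $B_{1,j},\dots,B_{f-1,j},R_j$ *round $j$*. A valid labeling lies in at most two events of round $j$, and it lies in two only if it belongs to $P_j$.

Apply the claim to these $P_j$ with $v=u-1$. Take the $f-1$ events it returns, together with the $u-1$ rounds whose $P_j$ they avoid. This gives $(f-1)+f(u-1)=fu-1$ big events, of depth at most $(u-1)+1=u$. □

This construction uses a number of gates linear in $u$, which is too many for large $t$. We use it only to correct a bounded remainder.

**States and prices.** A *state* is a partition of $\Lambda$ into *bases* $A_1,\dots,A_f$ and *cells* $C_1,\dots,C_q$, all computed by the circuit. Parts may be empty. The union of the cells is the *pool*.

For $V\subseteq Y$ with $1\le|V|\le r$, let $\Omega_V=[q]\times\Sigma^V$. Its members are *atoms*, and an atom is *consistent* if its labels are consistent on $V$. For $\theta\subseteq\Omega_V$, put
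$$\langle\theta\rangle=\bigcup_{c\in[q]}\{\sigma\in C_c:(c,\sigma|_V)\in\theta\}.$$
Call $\theta$ *$i$-big* if $A_i\cup\langle\theta\rangle$ is big. Property (C) gives:

> **(C′)** In every partition $\theta_1,\dots,\theta_f$ of $\Omega_V$, some $\theta_i$ is $i$-big.

The *root* state has $C_1=\Lambda$ and all other parts empty. A state is *balanced* if it is the root, or if the union of any base with any $q/f+1$ cells is big.

A *price system* on $V$ consists of a probability measure $\mu$ on the consistent atoms of $\Omega_V$ and numbers $\tau_1,\dots,\tau_f$ such that
$$\sum_i\tau_i=1,\qquad \tau_i\le\frac1f+\frac1q,\qquad \mu(\theta)>\tau_i\ \text{ for every $i$-big }\theta .$$
The first two conditions imply $\tau_i\ge 1/f-f/q=0.95/f$. A state is *priced* if it has a price system on every $V$ with $1\le|V|\le r$.

The next lemma is a duality argument of the kind used to characterize weighted voting games [20].

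**Lemma 5.** There is a constant $W_0=W_0(f)$ with the following property. If a balanced state is not priced, then $O(1)$ further gates compute $fW$ big events of depth at most $W$, for some $1\le W\le W_0$.

We call such a multiset a *tight packing*.

*Proof.* Take $V$ with no price system, and let the circuit read $V$. If no atom is consistent, then no labeling is valid, and $f$ copies of the big event $\Lambda$ suffice.

Otherwise, consider the following zero-sum game. The maximizer picks a consistent atom $\omega$. The minimizer picks an $i$-big set $\theta_i$ for each $i$; such sets exist because the state is balanced. The payoff is $|\{i:\omega\in\theta_i\}|$.

Suppose the value exceeds $1$. Then some measure $\mu$ has $\sum_i m_i>1$, where $m_i$ is the least measure of an $i$-big set. Put $\tau_i=m_i/\sum_jm_j$.

- At the root, the numbers $m_i$ are equal, so $\tau_i=1/f<m_i$.
- At any other balanced state, the $q/f+1$ lightest cells show that $m_i\le1/f+1/q$ for all $i$. Hence $m_i>1-(f-1)(1/f+1/q)>0$, and so $\tau_i<m_i$.

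In both cases we obtain a price system, a contradiction.

So the value is at most $1$. The payoff matrix has bounded size and bounded integer entries. Thus the minimizer has an optimal strategy that is uniform on a multiset of $W\le W_0$ tuples, where $W_0$ depends only on $f$. Take the $fW$ corresponding events $A_i\cup\langle\theta_i\rangle$. A labeling in a base lies in exactly $W$ of them, and a valid labeling in the pool lies in at most $W$. □

Unsatisfiability now forces some price system to have no heavy atom.

**Lemma 6.** A priced state has a price system on some single vertex $y$ in which every atom has measure at most $h$.

*Proof.* Choose a price system on $\{y\}$ for every $y\in Y$. Let $H_y$ be its set of atoms of measure greater than $1/\ell$. Let $L_y$ be the set of labels that occur in $H_y$, so $|L_y|\le\ell$.

Apply Lemma 1, and take a price system on $V=\{y_1,\dots,y_r\}$, with thresholds $\tau'_i$. Under its measure, the $r$ conditions $\sigma(y_j)\in L_{y_j}$ are mutually exclusive. One of them therefore has probability at most $1/r=h/2$.

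Fix that vertex $y$, and let $\nu$ be the marginal of this measure on $\Omega_{\{y\}}$. A subset of $\Omega_{\{y\}}$ and its preimage in $\Omega_V$ define the same event, so $(\nu,\tau')$ is a price system on $\{y\}$. Let $(\mu,\tau)$ be the system first chosen for $y$, and put $H=H_y$. We have $\nu(H)\le h/2$.

It suffices to prove $\mu(H)\le h$, so suppose that $\mu(H)>h$. Choose $i$ with $\tau'_i\ge\tau_i$. Sort the atoms of $D=\Omega_{\{y\}}\setminus H$ by decreasing ratio $\nu/\mu$, with atoms of $\mu$-measure zero first. For each $l\ne i$ in turn, let $\theta_l$ be the longest initial run of the remaining atoms with $\mu(\theta_l)\le\tau_l$. Put
$$G=\bigcup_{l\ne i}\theta_l,\qquad \theta_i=\Omega_{\{y\}}\setminus G .$$
No $\theta_l$ with $l\neq i$ is $l$-big. By (C′), $\theta_i$ is $i$-big, and hence
$$\nu(\theta_i)>\tau_i'\ge\tau_i. \tag{1}$$

If $G=D$, then $\nu(\theta_i)=\nu(H)\le h/2$, contradicting (1). Otherwise every run was stopped by an atom of $\mu$-measure at most $1/\ell$. Since $1-\tau_i\ge1/4$,
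$$\mu(G)\ge1-\tau_i-f/\ell\ge(1-\tau_i)(1-h/2).$$
Since $G$ is a prefix of the sorted order,
$$\nu(G)\ \ge\ \frac{\nu(D)}{\mu(D)}\,\mu(G)\ \ge\ \frac{(1-h/2)^2}{1-h}\,(1-\tau_i)\ \ge\ 1-\tau_i .$$
This again contradicts (1). □

Fix the system $(\mu,\tau)$ of Lemma 6. Lay out its atoms along $[0,1)$ as consecutive intervals whose lengths are their measures, with the null atoms first. For $I\subseteq[0,1)$, let $\theta_I$ be the set of atoms whose left endpoints lie in $I$. All intervals below have the form $[a,b)$, and $|I|$ denotes length.

**Lemma 7.** If $I$ is a union of at most $q$ intervals and $|I|\ge\tau_i+\eta$, then $\theta_I$ is $i$-big.

*Proof.* Every interval $J$ has $\mu(\theta_J)\le|J|+h$. The complement of $I$ is a union of at most $q+1$ intervals, of total length at most $\sum_{l\ne i}\tau_l-\eta$. Cut it from left to right into parts $I_l$, $l\ne i$, with $|I_l|\le\tau_l-\eta/f$. Then
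$$\mu(\theta_{I_l})\le\tau_l-\eta/f+(q+1)h\le\tau_l .$$
So $\theta_{I_l}$ is not $l$-big for any $l\ne i$, and (C′) finishes the proof. □

**Doubling.** A *$u$-packing* of a state is a multiset of $fu-1$ big events, each assigned to a base, with the following properties.

1. Each of $A_1,\dots,A_{f-1}$ is assigned $u$ events, and $A_f$ is assigned $u-1$.
2. An event assigned to $A_i$ is the union of $A_i$ with a subset of the pool.
3. Every labeling in the pool lies in at most $u$ events.

A $u$-packing has depth at most $u$. Two copies of it have $2fu-2$ events, one fewer than a $2u$-packing needs. They also leave two units of room on the last base. We use that room to recover the missing event.

**Lemma 8.** For every balanced state and every $1\le u\le t$, adding $O(\log 2u)$ gates yields either a tight packing or a $u$-packing of the state. The $u$-packing is given by $O(\log2u)$ entries whose multiplicities are powers of two.

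*Proof.* We use induction on $u$. By Lemma 5 we may assume that the state is priced, so Lemmas 6 and 7 apply. Since $1/(5f^2)=4/q$, Lemma 7 gives:

> **(∗)** If $I$ is a union of at most four intervals and $|I|\ge \frac1f+\frac1{5f^2}$, then $\theta_I$ is $i$-big for every $i$.

We also use a wrap-around construction. For an interval $J$ and integers $1\le a\le s$, cut $J$ into $s$ equal pieces, and take the $s$ unions of $a$ cyclically consecutive pieces. Each union consists of at most two intervals and has length $a|J|/s$. Together they cover every point of $J$ exactly $a$ times.

*Base case: $u\le2$.* Apply the wrap-around construction to $[0,1)$ with $a=u$ and $s=fu-1$. Each set has length $u/(fu-1)\ge1/f+1/(2f^2)$. Assign these sets to the bases in the required numbers. By (∗), the events $A_i\cup\langle\theta_I\rangle$ form a $u$-packing.

*Inductive step: $u\ge3$.* Write $u=2v+c$ with $v\ge1$ and $c\in\{1,2\}$. Partition $[0,1)$ into intervals $J_1,\dots,J_f$ with $|J_i|=\tau_i-1/(5f)$, and $q$ further intervals of length $\eta$. Place $J_f=[0,b)$ first, and note that $b\ge3/(4f)$.

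Define a child state with bases $A_i\cup\langle\theta_{J_i}\rangle$, and with a cell $\langle\theta_J\rangle$ for each of the $q$ further intervals $J$. The union of $J_i$ with any $q/f+1$ of these intervals has length $\tau_i+\eta$ and consists of at most $q$ intervals. By Lemma 7, the child is balanced.

Apply the induction hypothesis to the child and $v$. If it returns a tight packing, we are done. Otherwise, double all multiplicities in its $v$-packing. In terms of the parent state, this assigns $2v$ events to each $A_i$ with $i<f$, and $2v-2$ events to $A_f$. Labelings in $\langle\theta_{J_f}\rangle$ lie in $2v-2$ events. All other labelings of the parent's pool lie in at most $2v$.

Now apply the wrap-around construction with $s=fc+1$ twice: to $[0,b)$ with $a=c+2\le s$, and to $[b,1)$ with $a=c$. Pair up the results to form $fc+1$ sets $I$. Each is a union of at most four intervals and has length
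$$\frac{(c+2)b+c(1-b)}{fc+1}\ \ge\ \frac{c+3/(2f)}{fc+1}\ =\ \frac1f+\frac1{2f(fc+1)}\ \ge\ \frac1f+\frac1{5f^2}.$$
Assign $c$ of them to each $A_i$ with $i<f$, and $c+1$ to $A_f$. Add the events $A_i\cup\langle\theta_I\rangle$, which are big by (∗).

The bases now have $2v+c=u$ events each, except for $A_f$, which has $u-1$. A labeling in $\langle\theta_{J_f}\rangle$ lies in $(2v-2)+(c+2)=u$ events. Every other labeling in the pool lies in at most $2v+c=u$. So we have a $u$-packing.

Each step at least halves $u$ and adds $O(1)$ gates and at most $2f+1$ entries. □

Apply Lemma 8 to the root with $u=t$. A $t$-packing is exactly the multiset we need.

Suppose instead that we obtain a tight packing with parameter $W$. Write $t=aW+u$ with $a\ge0$ and $1\le u\le W\le W_0$. Take $a$ copies of the tight packing, together with the events of Lemma 4 for $u$. These are $faW+fu-1=ft-1$ big events of depth at most $aW+u=t$. Writing $a$ in binary gives a list with $O(\log2t)$ entries.

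In both cases $X$ contains a whole group. Together with Lemma 2, this proves our main theorem.

**Theorem 2.** Fix $f\ge2$. Given a 3-CNF formula of size $N$ and an integer $t\ge1$, one can construct in deterministic time $(N\log2t)^{O(\log2t)}$ an $f$-partite FSC instance, with $ft-1$ sets in every group, such that:

1. if the formula is satisfiable, some cover has at most $t$ sets in every group;
2. if it is unsatisfiable, every cover contains all $ft-1$ sets of some group.

### 4.4 Limits on the Ratio and the Supply

Pad every group with empty sets until it has $ftn$ sets. This leaves $n$ unchanged and meets the supply assumptions of both [8] and Theorem 1. The optimal fair cover has size at most $kt$ in the satisfiable case, and exactly $k(ft-1)$ otherwise. So any ratio below $f-1/t$ decides satisfiability. We make three choices of $t$.

- For constant $t$, the reduction takes polynomial time.

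- For $\log t=\lceil(\log N)^{2/\gamma}\rceil$, it takes quasi-polynomial time, and $\log n=O((\log N)^{2/\gamma+1})$. Hence $(\log n)^{1-\gamma}<\log t$ for large $N$.

- For $\log t=\lceil N^{\beta/2}\rceil$ with fixed $\beta\in(0,1)$, it takes time $2^{O(N^{\beta/2}\log N)}$. Moreover, $\log n/\log\log n=O(\beta^{-1}\log t)$.

Finally, suppose that $(f,t)\ne(2,1)$, so that $ft-2\ge t$. Add one group consisting of $ft-2$ empty sets. A fair cover with $t$ sets per group still exists in the satisfiable case. In the unsatisfiable case there is now no fair cover at all. We obtain the following theorem.

**Theorem 3.** Fix $f\ge2$. Statements (a)–(c) hold for $f$-partite FSC instances whose groups have equal size, at least $nt^*$.

(a) For every constant $t$ with $(f,t)\ne(2,1)$, it is NP-hard to distinguish $t^*\le t$ from $t^*\ge ft-1$.

(b) For every fixed $\gamma\in(0,1)$, no polynomial-time algorithm has ratio $f-2^{-(\log n)^{1-\gamma}}$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}\,N})$.

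(c) If $\mathsf{NP}\not\subseteq\bigcap_{\beta>0}\mathsf{DTIME}(2^{N^\beta})$, then for some $c>0$ no polynomial-time algorithm has ratio $f-n^{-c/\log\log n}$.

If group sizes may differ, the following also holds.

(d) For $f$ and $t$ as in (a), it is NP-hard to find any fair cover, given that one with $t$ sets per group exists and that every group has at least $ft-2$ sets.

Parts (a) and (d) also follow from §4.2. Parts (b) and (c) rely on the faster reduction.

## 5 Weighted Fair Set Cover

Let $\Delta=w_{\max}/w_{\min}$. Here $t^*$ refers to a fair cover of minimum weight.

**Algorithm.** Try every $t$ for which all groups have at least $ft$ sets. Minimize $\sum_Sw(S)x_S$ over $P_t$, with equality in the group constraints, and skip $t$ if this is infeasible. In each group, select the sets with $x_S\ge1/f$. There are $ft-j$ of them for some $j\ge0$. Add the $j$ cheapest remaining sets of that group. Return the cheapest fair cover found.

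**Analysis.** Take $t=t^*$, and fix a group with fractional cost $L\ge tw_{\min}$. Its sets with $x_S<1/f$ carry total mass at most $t-(ft-j)/f\le j$. So we can move the mass of all unselected sets onto the $j$ added sets, without raising the cost or exceeding $1$ in any coordinate.

It follows that the $t$ cheapest selected sets cost at most $L$. The other $(f-1)t$ selected sets cost at most $(f-1)tw_{\max}\le(f-1)\Delta L$. Summing over the groups gives ratio $1+(f-1)\Delta$.

**Lower bound.** Take the instance of Theorem 2 for a constant $t\ge2$, with unit weights. Pad its groups with empty sets to a common size $m\ge\Delta ftn$. Add $Mk$ groups of $m$ empty sets each, of which $t$ have weight $1$ and the rest have weight $\Delta$.

In the satisfiable case, the optimum is at most $(M+1)kt$. Otherwise, every fair cover takes at least $ft-1$ sets per group, and so costs at least $Mk\,(t+(ft-1-t)\Delta)$. The ratio of these bounds tends to $1+(f-1)\Delta$ as the constants $M$ and $t$ grow.

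**Theorem 4.** On FWSC instances of frequency at most $f$ with at least $ft^*$ sets per group, ratio $1+(f-1)\Delta$ is achievable in polynomial time. For fixed $f\ge2$ and fixed rational $\Delta\ge1$, every smaller constant ratio is NP-hard, even under the supply assumption of [8].

## 6 Related Work

Barnabò et al. [3] showed that fair set cover with two groups is inapproximable when there is no supply assumption. Dehghankar et al. [8] introduced such an assumption and the formulation with many groups. Later work treats submodular cover [7] and geometric instances [9, 21].

Ordinary set cover of frequency $f$ is NP-hard to approximate within $f-1-\varepsilon$ for $f\ge3$ [10], and hard within $f-\varepsilon$ under the Unique Games Conjecture [16]. A recent preprint reports NP-hardness within every constant below $2$ for vertex cover [18]. These bounds transfer to FSC with one group. No such transfer can give Theorem 3(b), because the algorithms of [14, 15] beat that ratio. On $f$-partite instances, ordinary set cover even has ratio $f/2$ [17].

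For sparse vertex cover, Blum et al. [5] give a $2$-approximation and prove NP-hardness of exact solution. They improve the ratio to $2-1/t$ when the constrained vertex sets are neighborhoods.

The closest results are the promise satisfiability thresholds of Austrin, Guruswami and Håstad [2] and of Brandts, Wrochna and Živný [6]. See also the dichotomy for symmetric Boolean promise problems [13] and the combinatorial gap theorem of Barto and Kozik [4]. All of these concern fixed templates, which in our setting means constant $t$. To our knowledge, Theorem 2 is the first reduction for this threshold whose size is subexponential in $t$.

## 7 Conclusion

For fixed frequency $f$, the quantity $ft-1$ is both the number of sets per group that an efficient algorithm can guarantee and the supply that it needs. Unless NP has quasi-polynomial-time algorithms, the guarantee cannot be improved by a single set per group even when $t$ is as large as $2^{(\log n)^{1-\gamma}}$.

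Our proof uses a constant $f$ and a growing number of groups, and it does not reach $t=n^{\Omega(1)}$. We leave open whether ratio $f-n^{-c}$ is NP-hard for some constant $c>0$.
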